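\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{lm}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}
\title{Detecting Causal Sensor Attacks on Unknown Time-Varying Linear Gaussian Systems via Dynamic Watermarking and a Few Secret Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Watermarking protects the sensors of a cyber-physical system by adding a private excitation to the control input and checking that the measurements respond to it.
For linear time-varying (LTV) systems, published guarantees need an exact model and cover only generalized replay attacks.
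In practice the tests are calibrated on attack-free runs, and the guarantees do not account for the number of runs.
This paper develops tests that use such runs in place of a model and that hold against every causal sensor attack.
It treats partially observed Gaussian LTV systems with bounded coefficients, nondegenerate noise, a detectable plant, a stable controller and closed loop, and a watermark that reaches every direction of the innovation.
The coefficients may otherwise change arbitrarily at every step.
If the runs are hidden from the attacker, $O(\log T)$ of them limit the energy by which an undetected attack alters $T$ received measurements to $O(\sqrt T)$.
This order cannot be improved even with the exact model.
Under an additional uniform rank condition, a number of runs independent of $T$ suffices.
If the attacker has recorded the measurements of the runs, every detector needs $\Omega(\sqrt T)$ runs in the worst case to give the same guarantee, and $O(\sqrt T\log^2T)$ runs suffice.
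\end{abstract}

\section{Introduction}
A cyber-physical system that receives its measurements over a network can be misled by anyone able to rewrite them.
Dynamic Watermarking counters this threat with a private random input whose effect an attacker must reproduce.
Porter et al.\ \cite{Porter2019} carried the method over to linear time-varying (LTV) systems, which describe, for example, a vehicle following a route.
Their test depends on a different covariance at every time step.
Since no time average reveals these covariances, they proposed estimating them from repeated attack-free runs.
Later experiments used 200 simulated runs and 100 physical runs \cite{Porter2020}.

This paper asks what security $N$ such runs provide when the entire LTV model is unknown.
The runs determine the model only to an accuracy of order $N^{-1/2}$, and an attacker might be expected to hide within this uncertainty.
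Whether it can do so turns out to depend on whether it has seen the runs.

\subsection{Attack Models}
A \emph{replay attack} substitutes recorded measurements for current ones \cite{Mo2009}.
A \emph{generalized replay attack} scales the true measurement by a constant and adds the output of a simulated system \cite{Hespanhol2017,Porter2019}.
Both belong to the class of \emph{causal attacks} studied by Satchidanandan and Kumar \cite{SK2017}, in which the reported value is any randomized function of the true measurements seen so far.
This paper allows every causal attack.
The attacker knows the model and the test, but it cannot read the watermark or the control input, and it has no sensors of its own.

Calibration adds a second distinction.
The attack-free runs are \emph{secret} if the attacker has no information about their realizations, and \emph{exposed} otherwise.

\subsection{Attack Detection Algorithms}
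\subsubsection{Passive Methods}
Passive detectors observe the system without perturbing it.
For linear time-invariant (LTI) systems they can be built from data \cite{Krishnan2021}.
However, if the control input is a function of the reported measurements alone, no detector can distinguish the true measurements from an independent copy of them.

\subsubsection{Active Methods}
Watermarking was introduced to expose replay attacks \cite{Mo2009}.
For several classes of known LTI systems, including single-input single-output systems, two asymptotic tests force any causal attack to have zero distortion power \cite{SK2017}.
For known, partially observed LTI systems with many inputs and outputs, asymptotic and finite-sample tests have been analyzed under specified attack models \cite{Hespanhol2017,Hespanhol2019}.
The LTV guarantees in \cite{Porter2019,Porter2020} are asymptotic, assume exact normalization, and concern generalized replay attacks.

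Other work relaxes the model.
Olfat et al.\ \cite{Olfat2020} allow the measurement noise covariance of a known LTI system to vary slowly within a known set.
Liu et al.\ \cite{Liu2020} learn an LTI system online.
Recent methods treat nonlinear \cite{Chen2026} and learned \cite{Param2026} dynamics.
The analyses in these works concern replay or generalized replay attacks.
We know of no published guarantee against all causal attacks for an unknown LTV system.

\subsection{Contributions}
The results apply to Gaussian LTV systems that satisfy the boundedness, stability and excitation conditions of Assumptions \ref{as:sys} and \ref{as:exc}.
An attack is measured by the energy of the change it causes in the received measurements over $T$ steps.
For an open-loop stable plant this also bounds the injected signal and the change in the state.

First, a least squares test built from $N$ secret runs limits undetected energy to $O(\sqrt T+Te^{-cN})$ (Theorem \ref{th:main}).
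Its false alarm probability is controlled without tuning.
Second, under a uniform rank condition, a determinant test attains $O(\sqrt T)$ with a number of secret runs independent of $T$ (Theorem \ref{th:fixed}).
Third, energy of order $\sqrt T$ evades every detector, and in the worst case so does energy of order $T/N$ once the attacker has recorded the calibration measurements (Theorem \ref{th:lower}).
The least squares test matches these bounds for exposed runs up to a factor $\log^2N$.

Several ingredients are borrowed.
The observation that an attacker cannot correlate with its own estimation error underlies \cite{SK2017}.
Inference with few samples per parameter goes back to \cite{NS1948}.
Sample splitting to estimate a quadratic functional without learning its argument is familiar from \cite{BR1988}; see also \cite{KV2018}.
The thresholds are those of conformal prediction \cite{Vovk2005}.
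Other sources are credited where they are used.

Section \ref{sec:insp} reviews the method of \cite{Porter2019} and motivates the new test.
Sections \ref{sec:main} and \ref{sec:fixed} give the two tests, and Section \ref{sec:lower} gives the lower bounds.
Statistical tools are collected in the appendix.

\subsection{Notation}
A sequence indexed by $n=0,\dots,T-1$ is identified with the vector obtained by stacking its terms.
The Euclidean and operator norms are written $\|\cdot\|$, the inner product $\ip{\cdot}{\cdot}$, and the $j$th largest singular value $\sigma_j(\cdot)$.
The letters $c$ and $\kappa$ denote positive constants that may change between occurrences.
Unless stated otherwise, they depend only on the \emph{system constants} $p,q,r,\eta,\rho,k,\gamma$ of Section \ref{sec:main}.

\section{Inspiration for Model-Free Watermarking}\label{sec:insp}
The tests in \cite{Porter2019} multiply the residual $C_n\hat x_n-y_n$ of an observer by the inverse square root $V_n$ of its nominal covariance.
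They check that the result has average covariance $I$ and no average correlation with the delayed watermark.
When the noise covariances are unknown, $V_n$ is replaced by an ensemble estimate.
The error in that estimate does not shrink as the route gets longer.

A different statistic avoids the need for an accurate estimate.
Consider a scalar watermark $e$ and a jointly Gaussian measurement $\bar y$ with $\E[e\mid\bar y]=\beta\bar y$.
Suppose an attacker reports $y=\bar y+d$, where $d$ is a randomized function of $\bar y$.
The error $e-\beta\bar y$ is independent of $d$, so
\begin{equation}
\E(e-\beta y)^2=\E(e-\beta\bar y)^2+\beta^2\,\E d^2 .
\end{equation}
Any tampering therefore makes the watermark harder to decode.
Now let $\hat\beta^{[1]}$ and $\hat\beta^{[2]}$ be unbiased estimates of $\beta$, independent of each other and of $(e,y)$. Then
\begin{equation}
\E\big[(e-\hat\beta^{[1]}y)(e-\hat\beta^{[2]}y)\mid e,y\big]=(e-\beta y)^2 .
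\end{equation}
The estimates may be poor at every time step, because their errors average out along the route.
This requires the attack to be independent of those errors, which is the role of secrecy.

A dynamical system presents three further difficulties.
The optimal decoder has unbounded memory, the decoding errors are dependent over time, and there may be more sensors than watermark channels.

\section{Model-Free LTV Dynamic Watermarking}\label{sec:main}
This section states the model, the test and the main theorem.
Section \ref{sec:inter} contains the proof.

Consider a plant with state $x_n$ and a controller with state $\hat x_n$,
\begin{align}
x_{n+1}&=A_nx_n+B_n(K_n\hat x_n+e_n)+w_n,\label{eq:x}\\
\hat x_{n+1}&=A^{\rm c}_n\hat x_n+B^{\rm c}_ne_n-L_ny_n,\label{eq:xh}\\
y_n&=C_nx_n+z_n+v_n,\label{eq:y}
\end{align}
with $x_0=0$ and $\hat x_0=0$.
Here $e_n\in\mathbb R^q$ is the watermark, $y_n\in\mathbb R^r$ is the received measurement, and $v_n$ is the attack.
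The closed-loop state $(x_n,\hat x_n)$ has dimension $p$.
All $e_n$, $w_n$ and $z_n$ are independent zero-mean Gaussian vectors, with covariances $\Sigma_e$, $\Sigma_{w,n}$ and $\Sigma_{z,n}$.
The observer feedback of \cite{Porter2019} has this form.

Fix $\eta\ge1$ and $\rho\in(0,1)$.
Call a sequence of matrices \emph{stable} if every product of $j$ consecutive terms has norm at most $\eta\rho^j$.

\begin{asmp}\label{as:sys}
All matrices above have norm at most $\eta$, and $\Sigma_e,\Sigma_{z,n}\succeq\eta^{-1}I$.
The matrices $A_n^{\rm c}$ and the closed-loop state matrices are stable.
There are $F_n$ with $\|F_n\|\le\eta$ such that $A_n+\Sigma_{w,n}^{1/2}F_nC_n$ is stable.
\end{asmp}

The last condition holds with $F_n=0$ for a stable plant.
For suitable $\eta$ and $\rho$, it also holds when the plant has a stable observer with bounded gain and $\Sigma_{w,n}$ is uniformly positive definite.
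Stability of the controller is not assumed in \cite{Porter2019}.
For LTI systems it is the case in which a replay attack evades passive detection \cite{Mo2009}.

A bar denotes the value a signal would take with the same $(e,w,z)$ and with $v=0$.
We call $(e,\bar y)$ the \emph{nominal run} and $(e,y)$ the \emph{live run}.
For an integer $k\ge1$, define
\begin{align*}
E_n&=(e_{n-k},\dots,e_{n-1}),\\
\iota_n&=\bar y_n-\E[\bar y_n\mid\bar y_0,\dots,\bar y_{n-1}],
\end{align*}
where $e_j=0$ for $j<0$.

\begin{asmp}\label{as:exc}
There is $\gamma>0$ such that $H_n=\E[E_n\iota_n^\T]$ satisfies $H_n^\T H_n\succeq\gamma I$ for all $n\ge k$.
\end{asmp}

For $k=1$ this says that $C_nB_{n-1}$ has full row rank uniformly in $n$.
Larger $k$ permits delays and more sensors than inputs, as in the example of Section \ref{sec:lower}.
Some condition of this kind is unavoidable.
If a component of the standardized innovation is uncorrelated with every watermark, an attacker can reverse its sign without changing the law of the data.

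The detector receives $N$ \emph{calibration runs} $(e^{(i)},y^{(i)})$, which are independent copies of $(e,\bar y)$.

\begin{asmp}\label{as:att}
The attack $v_n$ is a measurable function of $(C_jx_j+z_j)_{j\le n}$ and of a random element $\omega$.
The function may depend on the system and the test.
Together, $\omega$ and the calibration runs are independent of $(e,w,z)$.
\end{asmp}

The runs are \emph{secret} if $\omega$ is also independent of them.
Otherwise they are \emph{exposed}, and $\omega$ may contain them in full.

\begin{df}
Let $d=y-\bar y$. The \underline{attack energy} is $\|d\|^2=\sum_{n<T}\|d_n\|^2$.
\end{df}

Stability of the closed loop gives $\|d\|\le\kappa\|v\|$.
Stability of the controller shows that the changes in $\hat x$ and in the control input have norm at most $\kappa\|d\|$.
If $A_n$ is stable as well, then $\|x-\bar x\|\le\kappa\|d\|$, and $v_n=d_n-C_n(x_n-\bar x_n)$ gives $\|v\|\le\kappa\|d\|$.
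In that case $\|d\|^2/T$ is equivalent to the attack power $\|v\|^2/T$ used in \cite{Porter2019}.
For other plants a small $d$ can conceal a growing free response, and no bound on $v$ is claimed.

We now define the test.
Split the $N=2m+M$ runs into two \emph{training groups} of size $m$ and $M\ge1$ \emph{reference runs}.
For a window length $\ell\ge1$, let $Y_n=(y_{\max(0,n-\ell+1)},\dots,y_n)$.
For each $n$ and each group $a\in\{1,2\}$, fit the least squares decoder
\begin{align*}
\hat\beta^{[a]}_n&=\textstyle\Big(\sum_iE_n^{(i)}Y_n^{(i)\T}\Big)\big(G_n^{[a]}\big)^{-1},\\
G_n^{[a]}&=\textstyle\sum_iY_n^{(i)}Y_n^{(i)\T},
\end{align*}
where $i$ ranges over group $a$.
Give each run $(e,y)$ the two scores
\begin{align}
S&=\textstyle\sum_{n<T}\ip{E_n-\hat\beta_n^{[1]}Y_n}{E_n-\hat\beta_n^{[2]}Y_n},\label{eq:S}\\
U&=\textstyle\sum_{n<T}\big(\|e_n\|^4+\|y_n\|^4\big).\label{eq:U}
\end{align}
An alarm is raised if either score of the live run exceeds the largest value of that score among the reference runs.
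The only information about the system that the test uses is $k$, and an upper bound for it suffices.
Both scores are running sums, so the test can be evaluated at any chosen time $T$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:sys}--\ref{as:att} hold, and let $m\ge2r\ell+6$.
With no attack, the probability of an alarm is at most $2/(M+1)$.
For each $\delta>0$ there is $\kappa_\delta$, depending only on $\delta$, $M$ and the system constants, such that the following hold for every $T$ and every attack.
\begin{enumerate}
\item[(a)] If the runs are secret, then
\[
\Prob\big(\text{no alarm},\ \|d\|^2>\kappa_\delta(\sqrt T+Te^{-c\ell})\big)\le\delta .
\]
\item[(b)] If the runs are exposed, the same bound holds with $\sqrt T+Te^{-c\ell}+T\ell^2/m$ in place of $\sqrt T+Te^{-c\ell}$.
\end{enumerate}
\end{theorem}

Fix $M$. In (a), the largest admissible $\ell$ gives the rate $\sqrt T+Te^{-cN}$, so $O(\log T)$ secret runs give $\sqrt T$.
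In (b), taking $\ell$ to be a sufficiently large multiple of $\log N$ gives $\sqrt T+T\log^2N/N$ for large $N$.

\subsection{Intermediate Results}\label{sec:inter}
Assumptions \ref{as:sys}--\ref{as:att} are in force throughout.
The first lemma removes the feedback from the description of the attacker.

\begin{lm}\label{lm:causal}
Each $y_n$ is a function of $(\omega,\bar y_0,\dots,\bar y_n)$.
Conversely, every sequence of such functions is produced by some attack.
\end{lm}
\begin{proof}
The true measurement $C_nx_n+z_n$ differs from $\bar y_n$ by $C_n(x_n-\bar x_n)$.
By linearity, this is a deterministic function of $v_0,\dots,v_{n-1}$.
By induction, given $\omega$, the true and the nominal measurements up to time $n$ determine each other.
The attacker can then set $y_n$ to any value by its choice of $v_n$.
\end{proof}

\begin{lm}\label{lm:cov}
We have $cI\preceq\Cov((e,\bar y))\preceq\kappa I$.
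The covariance between $(e_n,\bar y_n)$ and $(e_j,\bar y_j)$ has norm at most $\kappa e^{-c|n-j|}$.
\end{lm}
\begin{proof}
Write $w_n=\Sigma_{w,n}^{1/2}w'_n$ with $w_n'$ standard Gaussian, and standardize $e_n$ and $z_n$ likewise.
Then $(e,\bar y)=\mathcal M(e',w',z')$ for a matrix $\mathcal M$ whose blocks decay exponentially, by closed-loop stability.
This gives the decay and the upper bound.

For the lower bound it suffices to find a right inverse of $\mathcal M$ with norm at most $\kappa$.
Given deterministic sequences $(e,y)$, define $\hat x$ by \eqref{eq:xh}.
Define $x$ by \eqref{eq:x} with $w'_n=F_n(C_nx_n-y_n)$, and put $z_n=y_n-C_nx_n$.
These inputs produce $(e,y)$.
The two recursions have state matrices $A_n^{\rm c}$ and $A_n+\Sigma_{w,n}^{1/2}F_nC_n$, which are stable.
Hence $\|(e',w',z')\|\le\kappa\|(e,y)\|$.
\end{proof}

Define block lower triangular matrices $\beta$ and $\beta^\ell$ by
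\begin{align*}
(\beta\bar y)_n&=\E[E_n\mid\bar y_0,\dots,\bar y_n],\\
(\beta^\ell\bar y)_n&=\E[E_n\mid\bar Y_n]=:\beta^\ell_n\bar Y_n .
\end{align*}
Put $\varepsilon_n=E_n-(\beta\bar y)_n$ and $b=(\beta-\beta^\ell)\bar y$, so that
\begin{equation}\label{eq:split}
E_n-\beta_n^\ell\bar Y_n=\varepsilon_n+b_n .
\end{equation}
By Gaussianity, $\varepsilon_n$ is independent of $(\bar y_0,\dots,\bar y_n)$.

\begin{lm}\label{lm:dec}
The $(n,j)$ blocks of $\beta$ and $\beta^\ell$ have norm at most $\kappa e^{-c(n-j)}$.
Moreover $\|\beta-\beta^\ell\|\le\kappa e^{-c\ell}$, $\E\|b\|^2\le\kappa Te^{-2c\ell}$, and $\Cov(\varepsilon)\preceq\kappa I$.
\end{lm}
\begin{proof}
Row $n$ of either matrix is $\Cov(E_n,\bar y_W)\Cov(\bar y_W)^{-1}$ for an interval $W$ ending at $n$.
The first factor is bounded and vanishes outside its last $k$ blocks, because $\bar y_j$ is independent of $E_n$ for $j\le n-k$.
The blocks of the second factor decay exponentially by Lemmas \ref{lm:cov} and \ref{lm:inv}.
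This proves the first claim.
It follows that $\|\beta\|\le\kappa$, and hence $\Cov(\varepsilon)\preceq\kappa I$.

Let $t_n=\sum_{j\le n-\ell}\beta_{n,j}\bar y_j$.
The tower property gives $b_n=t_n-\E[t_n\mid\bar Y_n]$.
Thus $\E\|b_n\|^2\le\E\|t_n\|^2\le\kappa e^{-2c\ell}$.
Since $\Cov(\bar y)\succeq cI$, every block of $\beta-\beta^\ell$ has norm at most $\kappa e^{-c\ell}$.
The geometric mean of this bound and the first claim is $\kappa e^{-c\ell/2}e^{-c(n-j)/2}$.
Summing over rows and columns bounds the operator norm.
\end{proof}

The next lemma shows that no change in the measurements is invisible to the decoder.
It covers systems with more sensors than inputs because each watermark is decoded at $k$ successive times.

\begin{lm}\label{lm:coer}
Every sequence $d$ satisfies
\begin{equation}\label{eq:coer}
\|d\|^2\le\kappa\Big(\|\beta^\ell d\|^2+e^{-c\ell}\|d\|^2+\sum_{n<k}\|d_n\|^2\Big).
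\end{equation}
\end{lm}
\begin{proof}
Write $\iota=\mathcal W\bar y$, with $\mathcal W$ block lower triangular.
The matrix $\Cov(\iota)=\mathcal W\Cov(\bar y)\mathcal W^\T$ is block diagonal.
Its blocks are Schur complements of principal submatrices of $\Cov(\bar y)$, so they lie between $cI$ and $\kappa I$.
Hence $\|\mathcal W\|,\|\mathcal W^{-1}\|\le\kappa$.

Let $\mathsf S$ delete the first of $k$ blocks and append a zero block.
As $e_{n-1}$ is independent of $\bar y_0,\dots,\bar y_{n-1}$,
\[
(\beta\bar y)_n=\mathsf S(\beta\bar y)_{n-1}+H_n\Cov(\iota_n)^{-1}(\mathcal W\bar y)_n .
\]
Since $\Cov(\bar y)$ is invertible, this linear identity holds with any $d$ in place of $\bar y$.
For $n\ge k$, Assumption \ref{as:exc} then gives
\[
\|(\mathcal Wd)_n\|\le\kappa\big(\|(\beta d)_n\|+\|(\beta d)_{n-1}\|\big).
\]
The terms with $n<k$ contribute at most $\kappa\sum_{n<k}\|d_n\|^2$ to $\|\mathcal Wd\|^2$.
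Sum the squares, use $\|d\|\le\kappa\|\mathcal Wd\|$, and replace $\beta$ by $\beta^\ell$ using Lemma \ref{lm:dec}.
\end{proof}

Write $X=\OP(t)$ if, for each $\delta>0$,
\[
\Prob(\text{no alarm},\ |X|>\kappa_\delta t)\le\delta,
\]
with $\kappa_\delta$ depending only on $\delta$, $M$ and the system constants.
Such bounds can be added and multiplied.
By Markov's inequality, a nonnegative variable is $\OP(t)$ if one of its conditional expectations is.

The nominal and reference runs have $\E U\le\kappa T$.
The alarm rule therefore gives $U=\OP(T)$ for the live run as well.
With the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:apriori}
\sum_{n<T}\|d_n\|^4=\OP(T),\quad \sum_{n<j}\|d_n\|^2=\OP(\sqrt{jT}).
\end{equation}
In particular, $\|d\|^2=\OP(T)$.

The following theorem applies to any score $S$ used together with $U$ in the alarm rule.

\begin{theorem}\label{th:excess}
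Let $P$ be a deterministic linear map with $\|P\|\le\kappa$ that sends $(e,y)$ to $T$ blocks of dimension at most $\kappa$.
Suppose block $n$ does not depend on $y_j$ for $j>n$.
Suppose also that $P(e,\bar y)=\varepsilon+b$, where $\varepsilon$ is linear in $(e,\bar y)$, $\Cov(\varepsilon)\preceq\kappa I$, $\varepsilon_n$ is independent of $(\bar y_0,\dots,\bar y_n)$, and $\E\|b\|^2\le T\mu^2$.
Let $S^\circ(e,y)=\|P(e,y)\|^2$, and let $\Xi$ be the largest value of $|S-S^\circ|$ over the live and reference runs.
When there is no alarm, $f=P(0,d)$ satisfies
\begin{equation}\label{eq:excess}
\|f\|^2\le2\Xi+\OP(\sqrt T+T\mu).
\end{equation}
\end{theorem}
\begin{proof}
Expanding the square gives
\[
S^\circ(e,y)=S^\circ(e,\bar y)+\|f\|^2+2\ip{\varepsilon}{f}+2\ip{b}{f}.
\]
By \eqref{eq:apriori}, $\|f\|=\OP(\sqrt T)$, so $\ip bf=\OP(T\mu)$.
By Lemma \ref{lm:causal}, $f_n$ is a function of $(\omega,\bar y_0,\dots,\bar y_n)$.
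Lemma \ref{lm:adapt} therefore gives $\ip\varepsilon f=\OP(\sqrt T)$.

The values of $S^\circ$ on the nominal run and on the reference runs have a common law.
Its variance is $2\operatorname{tr}\big(\Cov(P(e,\bar y))^2\big)\le\kappa T$, so these values differ by $\OP(\sqrt T)$.
When there is no alarm, the live value of $S$ is at most its largest reference value.
Hence $S^\circ(e,y)\le S^\circ(e,\bar y)+2\Xi+\OP(\sqrt T)$, and \eqref{eq:excess} follows.
\end{proof}

For the rest of this section, take $P(e,y)_n=E_n-\beta_n^\ell Y_n$.
By \eqref{eq:split} and Lemma \ref{lm:dec}, Theorem \ref{th:excess} applies with $\mu=\kappa e^{-c\ell}$ and $f=-\beta^\ell d$.
It remains to bound $\Xi$.

Let $\Delta_n^{[a]}=\hat\beta_n^{[a]}-\beta_n^\ell$ and $(\Delta^{[a]}y)_n=\Delta_n^{[a]}Y_n$.
For a fixed vector $h$, \eqref{eq:split} gives
\begin{equation}\label{eq:Delta}
\Delta^{[a]}_nh=\textstyle\sum_i\lambda_{n,i}(h)\big(\varepsilon_n^{(i)}+b_n^{(i)}\big),
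\end{equation}
where $\lambda_{n,i}(h)=Y_n^{(i)\T}(G_n^{[a]})^{-1}h$.
The squared weights sum to $h^\T(G^{[a]}_n)^{-1}h$.
For fixed $n$, the residuals in \eqref{eq:Delta} are independent Gaussian vectors with bounded covariance, independent of the $Y_n^{(i)}$.
The Wishart moments \eqref{eq:wishart} and $m\ge2r\ell+6$ thus give
\begin{equation}\label{eq:mom}
\E\sum_i\lambda_{n,i}(h)^2\le\frac{\kappa\|h\|^2}{m},\quad
\E\|\Delta_n^{[a]}h\|^4\le\frac{\kappa\|h\|^4}{m^2}.
\end{equation}
Every run also satisfies
\begin{equation}\label{eq:four}
\textstyle\sum_n\|Y_n\|^4\le\ell^2U,\quad\sum_n\|P(e,y)_n\|^4\le\kappa U .
\end{equation}
The first bound is the Cauchy--Schwarz inequality.
The second follows from Jensen's inequality and the decay in Lemma \ref{lm:dec}.

\begin{lm}\label{lm:cross}
If a run is independent of the training groups and has $U=\OP(T)$, then $S-S^\circ=\OP(\sqrt T+Te^{-c\ell})$ on that run.
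\end{lm}
\begin{proof}
With $R=P(e,y)$,
\begin{equation}\label{eq:diff}
S-S^\circ=-\ip{R}{\Delta^{[2]}y}-\ip{R-\Delta^{[2]}y}{\Delta^{[1]}y}.
\end{equation}
Both inner products have the form $\ip{\phi}{\Delta^{[a]}y}$, with $(\phi,e,y)$ independent of group $a$.
In both cases $\sum_n\|\phi_n\|^4=\OP(T)$, by \eqref{eq:mom} and \eqref{eq:four}.

Put $\psi_{n,i}=\lambda_{n,i}(Y_n)\phi_n$. By \eqref{eq:Delta},
\begin{equation}\label{eq:two}
\ip{\phi}{\Delta^{[a]}y}=\sum_{n,i}\ip{\varepsilon_n^{(i)}}{\psi_{n,i}}+\sum_{n,i}\ip{b_n^{(i)}}{\psi_{n,i}} .
\end{equation}
By \eqref{eq:mom}, \eqref{eq:four} and the Cauchy--Schwarz inequality,
\[
\E\big[\|\psi\|^2\mid\phi,e,y\big]\le\frac\kappa m\sum_n\|\phi_n\|^2\|Y_n\|^2=\OP(T\ell/m).
\]
Hence $\|\psi\|^2=\OP(T\ell/m)$.

The vector $\psi_{n,i}$ depends only on $(\phi,e,y)$ and on the measurements of group $a$ up to time $n$.
Apply Lemma \ref{lm:adapt} to the $m$ independent runs of that group, stacked at each time.
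Their errors have joint covariance at most $\kappa I$, so the first sum in \eqref{eq:two} is $\OP(\sqrt T)$.
By Lemma \ref{lm:dec}, the second sum is
\[
\OP\big(\sqrt{mT}e^{-c\ell}\sqrt{T\ell/m}\big)=\OP(T\sqrt\ell\,e^{-c\ell}).
\]
Decreasing $c$ absorbs the factor $\sqrt\ell$.
\end{proof}

These results combine to give the main theorem.

\begin{proof}[Proof of Theorem \ref{th:main}]
With no attack, the live and reference runs are independent and identically distributed given the training groups.
For each score, the live run is strictly the largest with probability at most $1/(M+1)$.
This proves the false alarm bound.

Put $t=\sqrt T+Te^{-c\ell}$.
In case (a), Lemma \ref{lm:cross} applies to the live and reference runs, so $\Xi=\OP(t)$.
Theorem \ref{th:excess} gives $\|\beta^\ell d\|^2=\OP(t)$.
Then \eqref{eq:coer} and \eqref{eq:apriori} give $\|d\|^2=\OP(t)$, as claimed.

In case (b), Lemma \ref{lm:cross} still applies to the nominal and reference runs.
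Put $s=T\ell^2/m$.
Applying \eqref{eq:mom} to each of the at most $r\ell$ columns gives $\E\|\Delta_n^{[a]}\|^4\le\kappa\ell^2/m^2$. Therefore
\[
\|\Delta^{[a]}y\|^2\le\Big(\sum_n\|\Delta_n^{[a]}\|^4\sum_n\|Y_n\|^4\Big)^{1/2}=\OP(s).
\]
The same bound holds with $\bar y$ or $d$ in place of $y$.

Let $\Delta=\Delta^{[1]}+\Delta^{[2]}$.
By \eqref{eq:diff}, the live value of $S-S^\circ$ minus its nominal value equals
\begin{align*}
&-\ip{\varepsilon}{\Delta d}-\ip{b}{\Delta d}-\ip{f}{\Delta y}\\
&\qquad+\ip{\Delta^{[1]}y}{\Delta^{[2]}y}-\ip{\Delta^{[1]}\bar y}{\Delta^{[2]}\bar y}.
\end{align*}
The first term is $\OP(\sqrt s)$ by Lemma \ref{lm:adapt}, with the calibration runs included in $\omega$.
The second is $\OP(\sqrt{Ts}\,e^{-c\ell})$, the third is at most $\|f\|\OP(\sqrt s)$ in absolute value, and the last two are $\OP(s)$.
Thus \eqref{eq:excess} becomes
\[
\|f\|^2\le\|f\|\,\OP(\sqrt s)+\OP(t+s).
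\]
It follows that $\|f\|^2=\OP(t+s)$.
As before, \eqref{eq:coer} and \eqref{eq:apriori} finish the proof.
\end{proof}

\section{A Test with a Fixed Number of Runs}\label{sec:fixed}
The term $Te^{-c\ell}$ arises from truncating the decoder.
This section removes it by using combinations of one window of data that are exactly independent of all measurements up to the present.
These resemble the parity relations of fault detection \cite{Chow1984}, but the test never has to identify them.

For $n\ge2\ell$, define
\begin{align*}
E_n^\ell&=(e_{n-\ell},\dots,e_{n-1}),\\
O_n&=(y_{n-2\ell+1},\dots,y_{n-\ell},\ e_{n-2\ell},\dots,e_{n-\ell-1}),\\
X_n&=(E^\ell_n,Y_n),\qquad J_n=(Y_n,O_n).
\end{align*}
Let $Z_n=\Cov(E_n^\ell,\bar Y_n)$, $\Sigma_n=\Cov(\bar Y_n)$, $W_n=\Cov(\bar Y_n,\bar O_n)$, and
\[
\Theta_n=Z_n\Sigma_n^{-1}W_n .
\]
This is the covariance between the watermarks decoded from a window and the data just before that window.
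Define $\Theta_n^\infty$ in the same way, with $\bar O_n$ replaced by all $\bar y_j$, $j\le n-\ell$, and all $e_j$, $j<n-\ell$.

\begin{df}
Let $0\le p'\le p$ and $0<\sigma\le1$.
The system is \underline{$(\ell,p',\sigma)$-regular} if $\operatorname{rank}\Theta_n^\infty\le p'$ and $\sigma_{p'}(\Theta_n)\ge\sigma$ for all $n\ge2\ell$.
The second condition is omitted if $p'=0$.
\end{df}

The rank condition is automatic for $p'=p$.
Indeed, $\bar Y_n$ is linear in the closed-loop state at time $n-\ell+1$ and in inputs that are independent of the earlier data.

Since $\sigma_{p'}(\Theta_n)\ge c\,\sigma_{r\ell}(Z_n)\,\sigma_{p'}(W_n)$, the second condition holds with $\sigma$ independent of $\ell$ whenever these two singular values are uniformly positive.
One example is a stable plant without feedback whose matrices $A_n,B_n,C_n$ are square with bounded inverses.
There $Z_n$ has a bounded block bidiagonal inverse, and $W_n$ contains the block $C_{n-\ell+1}A_{n-\ell}B_{n-\ell-1}\Sigma_e$.
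The same argument covers feedback through a Kalman predictor, with $A_n+B_nK_n$ in place of $A_n$ and $p'=\dim x_n$.
In that case $\bar y$ is generated by the state $\hat x_n$, the watermark and an independent white residual.

Put $\nu=r\ell+p'$, and use two training groups of $\nu$ runs each.
Let the columns of $\mathbf X_n^{[a]}$ and $\mathbf J_n^{[a]}$ be the vectors $X_n^{(i)}$ and $J_n^{(i)}$ of group $a$.
Keep $U$ and the alarm rule, and replace \eqref{eq:S} by $S=\sum_{2\ell\le n<T}s_n$, where
\begin{align}
s_n={}&\det\big([X_n\ \ \mathbf X_n^{[1]}]^\T[X_n\ \ \mathbf X_n^{[2]}]\big)\nonumber\\
&\times\det\big(\mathbf J_n^{[1]\T}\mathbf J_n^{[2]}\big).\label{eq:det}
\end{align}

\begin{theorem}\label{th:fixed}
There is $\ell_0$, depending only on the system constants, with the following property.
Let Assumptions \ref{as:sys}--\ref{as:att} hold, and let the system be $(\ell,p',\sigma)$-regular with $\ell\ge\ell_0(1+\log(1/\sigma))$.
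Use the score \eqref{eq:det} with $N=2(r\ell+p')+M$ secret runs.
Then the false alarm probability is at most $2/(M+1)$.
For every $\delta>0$, every $T$ and every attack,
\[
\Prob\big(\text{no alarm},\ \|d\|^2>\kappa_\delta\sqrt T\big)\le\delta,
\]
where $\kappa_\delta$ depends only on $\delta,M,\ell,\sigma$ and the system constants.
\end{theorem}

In particular, with $N$ fixed, the probability that the attack power $\|d\|^2/T$ exceeds a given positive level without an alarm tends to zero as $T\to\infty$.

\begin{proof}
The false alarm bound is proved as before.
Let $\Psi_n=\Cov(\bar X_n,\bar J_n)$.
Since $E_n^\ell$ is independent of $\bar O_n$,
\begin{align*}
\Psi_n&=\begin{bmatrix}Z_n&0\\ \Sigma_n&W_n\end{bmatrix}\\
&=\begin{bmatrix}I&Z_n\Sigma_n^{-1}\\0&I\end{bmatrix}
\begin{bmatrix}0&-\Theta_n\\ \Sigma_n&0\end{bmatrix}
\begin{bmatrix}I&\Sigma_n^{-1}W_n\\0&I\end{bmatrix}.
\end{align*}
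By Lemma \ref{lm:cov}, the outer factors have inverses of norm at most $\kappa$.
Hence $\Psi_n$ has rank $\nu$, and $\sigma_\nu(\Psi_n)\ge c\sigma$.
The same factorization with $\Theta_n^\infty$ shows that appending all earlier data to $\bar J_n$ does not increase the rank, and so does not change the range.
Let $\Pi_n$ project onto the orthogonal complement of this range.
Then $\Pi_n\bar X_n$ is independent of $(\bar y_0,\dots,\bar y_n)$.

We first show that these projections detect every $d$.
Take $\ell_0\ge k$, and define $\Gamma_n$ by $\Gamma_nX_n=E_n-\beta_n^\ell Y_n$, so that $\|\Gamma_n\|\le\kappa$.
By \eqref{eq:split}, the covariance of $\Gamma_n\bar X_n$ with the measurements in $\bar J_n$ equals that of $b_n$.
It therefore has norm at most $\kappa e^{-c\ell}$.
For $j<n-\ell$, the covariance with $e_j$ is $-\sum_i\beta^\ell_{n,i}\Cov(\bar y_i,e_j)$.
By Lemmas \ref{lm:cov} and \ref{lm:dec}, its norm is at most $\kappa e^{-c(n-j)}$.
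Thus $\|\Gamma_n\Psi_n\|\le\kappa e^{-c\ell}$.
Writing $I-\Pi_n=\Psi_n\Psi_n^+$ with the pseudoinverse gives
\[
\|\Gamma_n(I-\Pi_n)\|\le\kappa e^{-c\ell}/\sigma .
\]

Let $D_n=X_n-\bar X_n$.
Then $(\beta^\ell d)_n=-\Gamma_nD_n$ and $\sum_n\|D_n\|^2\le\ell\|d\|^2$.
The first $2\ell$ blocks of $\beta^\ell d$ depend only on the first $2\ell$ blocks of $d$.
Substitution in \eqref{eq:coer} yields
\begin{align}
\|d\|^2\le{}&\kappa\sum_{n\ge2\ell}\|\Pi_nD_n\|^2+\kappa\sum_{n<2\ell}\|d_n\|^2\nonumber\\
&+\kappa\ell e^{-c\ell}\sigma^{-2}\|d\|^2.\label{eq:coer2}
\end{align}
The constants so far do not depend on $\ell$ or $\sigma$.
We can therefore choose $\ell_0$ so that the last term is at most $\|d\|^2/2$.
From here on, constants may depend on $\ell$ and $\sigma$.

Let $\alpha_n=\nu!\prod_{j\le\nu}\sigma_j(\Psi_n)$, so that $c\le\alpha_n\le\kappa$.
Define $P(e,y)_n=\alpha_n\Pi_nX_n$ for $n\ge2\ell$, and $P(e,y)_n=0$ otherwise.
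Theorem \ref{th:excess} applies with $b=0$.

Condition on the live run or on a reference run.
Each is independent of the training groups, so Lemma \ref{lm:det} shows that $S$ has conditional mean $S^\circ$.
Each $s_n$ is a polynomial of fixed degree in a fixed number of training variables, and its coefficients are quadratic forms in $X_n$.
Its gradient in those variables thus satisfies $\E\|\nabla s_n\|^2\le\kappa\|X_n\|^4$.
Each training variable occurs in at most $2\ell$ terms.
By the Gaussian Poincar\'e inequality, the conditional variance of $S$ is at most $\kappa\sum_n\|X_n\|^4\le\kappa U$.

Hence $\Xi=\OP(\sqrt T)$, and Theorem \ref{th:excess} gives $\sum_n\|\Pi_nD_n\|^2=\OP(\sqrt T)$.
The result follows from \eqref{eq:coer2} and \eqref{eq:apriori}.
\end{proof}

\section{Limits of Detection}\label{sec:lower}
This section shows that neither the rate $\sqrt T$ nor the need for secrecy is an artifact of the tests.
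A \emph{detector} is any randomized decision rule based on the calibration runs and the live run.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] Consider any system satisfying Assumption \ref{as:sys}, any $T\ge64$, and any detector with false alarm probability at most $1/4$.
The detector may know the model.
There is an attack that makes no use of the calibration runs and satisfies
\[
\Prob(\text{no alarm},\ \|d\|^2\ge c\sqrt T)\ge1/2 .
\]
\item[(b)] There are fixed system constants and an absolute constant $T_0$ with the following property.
Let $N\ge1$ and $T\ge T_0$.
Suppose a detector uses $N$ runs and has false alarm probability at most $1/4$ on every system satisfying Assumptions \ref{as:sys} and \ref{as:exc} with these constants.
Then for one such system there is an attack that uses the calibration measurements, but none of the watermarks, and satisfies
\[
\Prob(\text{no alarm},\ \|d\|^2\ge cT/N)\ge1/2 .
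\]
\end{enumerate}
\end{theorem}

Part (a) is the usual relative entropy argument for stealth \cite{Bai2017,Bash2013}.
Part (b) uses the fact that a posterior sample and the true parameter have the same joint law with the data, often called the Nishimori identity \cite{ZK2016}.
The systems in its proof differ only in their process noise covariances.
The bound therefore applies even when the dynamics are known, as in \cite{Porter2019}.

\begin{proof}
(a) By Lemma \ref{lm:cov}, $\Cov(\bar y\mid e)\succeq c_0I$ for a constant $c_0>0$.
By Lemma \ref{lm:causal}, the attacker can report $y=\bar y+\sqrt\tau g$, where $g$ is independent standard Gaussian noise and $\tau=c_0/(4\sqrt{rT})$.
Since $u-\log(1+u)\le u^2/2$ for $u\ge0$, the relative entropy of the attacked law with respect to the nominal law is at most $rT\tau^2/(4c_0^2)=1/64$.
By Pinsker's inequality, the alarm probability is at most $1/4+1/8$.
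By Chebyshev's inequality, $\|d\|^2\ge\tau rT/2$ with probability at least $7/8$.
Both required events thus occur with probability at least $1/2$.

(b) Take $q=1$, $r=2$, $\Sigma_e=1$, and no controller, so that $d=v$.
Let $y_n^0=(e_{n-1},e_{n-2})+\zeta_n$, where the $\zeta_n$ are independent standard Gaussian vectors.
For $1\le j\le T':=\lfloor T/4\rfloor-1$, define orthonormal vectors $g_j,h_j$ by
\begin{align*}
\ip{g_j}{y}&=\big([y_{4j}]_1-[y_{4j+1}]_2\big)/\sqrt2,\\
\ip{h_j}{y}&=\big([y_{4j+2}]_1-[y_{4j+3}]_2\big)/\sqrt2,
\end{align*}
where $[\cdot]_i$ denotes the reading of sensor $i$.
The watermark cancels in both expressions when $y=y^0$.
For $\theta\in[0,1/2]^{T'}$, let
\begin{equation}\label{eq:family}
y^\theta=y^0+\textstyle\sum_j\theta_j\pi_jh_j,\qquad\pi_j=\ip{g_j}{y^0}.
\end{equation}

We check that $y^\theta$ is the nominal measurement of an admissible system.
Its noise is independent across the blocks $\{4j,\dots,4j+3\}$.
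On each block, the $8\times8$ noise covariance is at least $(1-\theta_j)^2I\succeq I/4$.
Assign $I/4$ to the measurement noise.
Inject the remainder as process noise at time $4j-1$ into a shift register that outputs it over the next four steps.
Outside the blocks, take $\Sigma_{z,n}=I$.
Two further states delay the watermark.
The resulting plant has dimension $10$ and a fixed nilpotent state matrix, so Assumption \ref{as:sys} holds with absolute constants.

For $\theta=0$, $k=2$ and $n\ge2$,
\[
\iota_n=\big([y^0_n]_1,\ [y^0_n]_2-\tfrac12[y^0_{n-1}]_1\big),\quad
H_n=\begin{bmatrix}0&1/2\\1&0\end{bmatrix}.
\]
In general, with $Q_n=(\bar y_0,\dots,\bar y_{n-1})$,
\begin{align*}
H_n={}&\Cov(E_n,\bar y_n)\\
&-\Cov(E_n,Q_n)\Cov(Q_n)^{-1}\Cov(Q_n,\bar y_n).
\end{align*}
These covariances are uniformly bounded, they differ from their values at $\theta=0$ by at most $2\max_j\theta_j$ in norm, and $\Cov(Q_n)\succeq I/4$.
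Hence there is an absolute $\tau_0\in(0,1/2]$ such that Assumption \ref{as:exc} holds with $\gamma=1/16$ whenever $\max_j\theta_j\le\tau_0$.

Let $\tau=\tau_0/\sqrt N$, and draw the $\theta_j$ independently and uniformly from $\{0,\tau\}$.
In each run, $\ip{g_j}{y^\theta}=\pi_j$ is standard Gaussian, and $\ip{h_j}{y^\theta}$ is $\theta_j\pi_j$ plus an independent standard Gaussian.
These pairs are independent across $j$.
They are also independent of the watermark and of the orthogonal remainder of $y^\theta$, whose joint law does not involve $\theta$.
The posterior law of $\theta$ given all the calibration data is therefore a product over $j$, and it depends on the measurements alone.

The attacker draws $\theta'$ from this posterior with fresh randomness and injects
\[
v=\textstyle\sum_j(\theta'_j-\theta_j)\pi_jh_j,
\]
where $\pi_j$ is taken from the live run.
This is causal, since $\pi_j$ is known at time $4j+1$.
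By \eqref{eq:family}, the reported sequence is exactly $y^{\theta'}$.
The vectors $\theta'$ and $\theta$ have the same joint law with the calibration data.
Averaged over $\theta$, the data seen by the detector thus have the same law with and without the attack.
The average alarm probability is at most $1/4$.

It remains to bound the energy.
The laws of the calibration pairs under $\theta_j=0$ and $\theta_j=\tau$ have relative entropy $N\tau^2/2\le1/8$.
Their total variation distance $\mathrm{TV}$ is therefore at most $1/4$.
If $u_j$ is the posterior probability that $\theta_j=0$, then
\begin{align*}
\Prob(\theta_j'\ne\theta_j)&=2\,\E[u_j(1-u_j)]\ge\E\min(u_j,1-u_j)\\
&=(1-\mathrm{TV})/2\ge3/8 .
\end{align*}
Thus $\|v\|^2/\tau^2$ is a sum of $T'$ independent terms, each with mean at least $3/8$ and variance at most $3$.
For $T'\ge768$, Chebyshev's inequality gives $\|v\|^2\ge\tau^2T'/4\ge cT/N$ with probability at least $3/4$.
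The event in the theorem has average probability at least $1/2$, so some $\theta$ attains this bound.
\end{proof}

\section{Conclusion}
For Gaussian LTV systems that satisfy the stated stability and excitation conditions, Dynamic Watermarking can limit every causal sensor attack without a model.
Logarithmically many secret runs give the same order of protection as exact knowledge of the system, and a fixed number suffices for regular systems.
If the runs have been recorded, the worst-case number required is of order $\sqrt T$, up to logarithmic factors.
Calibration data should therefore be protected in the same way as the watermark.

The guarantees concern a test evaluated at a fixed time, and they require all runs to share the same coefficients.
The constants have not been optimized or evaluated in simulation.
Whether a fixed number of secret runs suffices without regularity remains open.

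\appendices
\section{Statistical Background}
Three standard facts are used.
First, let $G$ be Wishart of dimension $j$, with $m$ degrees of freedom and invertible scale matrix $\Sigma$.
For fixed $h\neq0$, the ratio $h^\T\Sigma^{-1}h/h^\T G^{-1}h$ is $\chi^2$ with $m-j+1$ degrees of freedom \cite[Theorem 3.2.12]{Muirhead}.
For $m>j+3$, this gives
\begin{equation}\label{eq:wishart}
\begin{split}
\E[h^\T G^{-1}h]&=\frac{h^\T\Sigma^{-1}h}{m-j-1},\\
\E[(h^\T G^{-1}h)^2]&=\frac{(h^\T\Sigma^{-1}h)^2}{(m-j-1)(m-j-3)}.
\end{split}
\end{equation}
Second, the Gaussian Poincar\'e inequality states that a polynomial $F$ of a Gaussian vector $\xi$ has variance at most $\|\Cov(\xi)\|\,\E\|\nabla F(\xi)\|^2$ \cite{BLM}.
Third, Pinsker's inequality bounds the total variation distance by the square root of half the relative entropy \cite{BLM}.

The next lemma controls the correlation between estimation errors and a causal strategy.
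The errors need not be martingale differences.

\begin{lm}\label{lm:adapt}
Let $(\xi_n,\varepsilon_n)_{n<T}$ be jointly Gaussian with mean zero.
Suppose $\Cov(\xi)$ is invertible, $\Cov(\varepsilon)\preceq\kappa I$, and $\varepsilon_n$ is independent of $(\xi_0,\dots,\xi_n)$.
Let $\omega$ be independent of $(\xi,\varepsilon)$, and let $f_n$ be a function of $(\omega,\xi_0,\dots,\xi_n)$.
Then, for $s,t>0$,
\[
\Prob\big(|\ip\varepsilon f|>t,\ \|f\|\le s\big)\le2e^{-t^2/(2\kappa s^2)}.
\]
In particular, $\|f\|=\OP(s)$ implies $\ip\varepsilon f=\OP(s)$.
\end{lm}
\begin{proof}
Let $g_n$ be the standardized innovations of $\xi$.
Write $\varepsilon=\Lambda g+\varepsilon'$, with $\varepsilon'$ independent of $g$.
By hypothesis, $\Lambda_{n,j}=0$ for $j\le n$.
Hence $(\Lambda^\T f)_j$ depends only on $(\omega,g_0,\dots,g_{j-1})$. Moreover,
\begin{align*}
\ip\varepsilon f&=\textstyle\sum_j\ip{g_j}{(\Lambda^\T f)_j}+\ip{\varepsilon'}{f},\\
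f^\T\Cov(\varepsilon)f&=\|\Lambda^\T f\|^2+f^\T\Cov(\varepsilon')f .
\end{align*}
Integrating out $\varepsilon'$ and then $g_{T-1},\dots,g_0$ shows that, for every real $\lambda$,
\[
\E\exp\big(\lambda\ip\varepsilon f-\tfrac12\lambda^2f^\T\Cov(\varepsilon)f\big)=1 .
\]
Apply Markov's inequality with $\lambda=\pm t/(\kappa s^2)$.
\end{proof}

The following estimate uses the conjugation argument of Combes and Thomas \cite{CT1973}.

\begin{lm}\label{lm:inv}
Let a block matrix satisfy $\Sigma\succeq aI$ with $a>0$, and $\|\Sigma_{ij}\|\le\kappa e^{-c|i-j|}$.
Then $\|(\Sigma^{-1})_{ij}\|\le(2/a)e^{-\mu|i-j|}$, where $\mu>0$ depends only on $a$, $c$ and $\kappa$.
\end{lm}
\begin{proof}
Let $D=\operatorname{diag}(e^{\pm\mu i}I)$, with one fixed sign.
Bounding the row and column sums of the block norms gives
\[
\|D\Sigma D^{-1}-\Sigma\|\le\kappa\textstyle\sum_{j\in\mathbb Z}e^{-c|j|}(e^{\mu|j|}-1).
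\]
For small $\mu$ this is at most $a/2$, so $\|D\Sigma^{-1}D^{-1}\|\le2/a$.
Take the $(i,j)$ block and choose the sign to match that of $i-j$.
\end{proof}

The last lemma is a variant of the classical formula for the mean of a sample determinant \cite{vdV1965}.

\begin{lm}\label{lm:det}
Let $(X,J)$ be Gaussian, and let $\Psi=\E[XJ^\T]$ have rank $\nu$.
Let $\Pi$ project onto the orthogonal complement of the range of $\Psi$.
Form the $\nu$ columns of $(\mathbf X^{[a]},\mathbf J^{[a]})$, $a=1,2$, from $2\nu$ independent copies of $(X,J)$.
For fixed $x$, the mean of
\[
\det\big([x\ \ \mathbf X^{[1]}]^\T[x\ \ \mathbf X^{[2]}]\big)\det\big(\mathbf J^{[1]\T}\mathbf J^{[2]}\big)
\]
is $\big(\nu!\prod_{j\le\nu}\sigma_j(\Psi)\big)^2\|\Pi x\|^2$.
\end{lm}
\begin{proof}
The inner product of two exterior products of vectors is the determinant of their pairwise inner products.
The displayed quantity is therefore $\ip{\Omega^{[1]}}{\Omega^{[2]}}$, where the $\Omega^{[a]}$ are independent copies of
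\[
\Omega=(x\wedge X^{(1)}\wedge\dots\wedge X^{(\nu)})\otimes(J^{(1)}\wedge\dots\wedge J^{(\nu)}).
\]
Its mean is $\|\E\Omega\|^2$.
The tensor $\Omega$ is multilinear in the independent tensors $X^{(i)}\otimes J^{(i)}$.
By the singular value decomposition of $\Psi$, each of these has mean $\sum_{j\le\nu}\sigma_ju_j\otimes u'_j$.
In the expansion of $\E\Omega$, terms with a repeated index vanish.
The $\nu!$ remaining terms coincide, because a permutation changes both factors by the same sign. Thus
\[
\E\Omega=\nu!\Big(\prod_j\sigma_j\Big)(x\wedge u_1\wedge\dots\wedge u_\nu)\otimes(u'_1\wedge\dots\wedge u'_\nu).
\]
The two exterior products have norms $\|\Pi x\|$ and $1$.
\end{proof}

\end{document}
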